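# Going Back With the Winners: A Tree Search That Is Optimal up to a Polynomial When Failures May Be Noticed Late

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A randomized procedure with a tiny success probability $p$ must be repeated about $1/p$ times if its runs are independent. If runs can be paused and copied, far fewer may do. Aldous and Vazirani [1] studied this in a model where a run is a random path down a tree, and success means reaching the maximum depth $d$. Their "go with the winners" algorithm replaces failed runs by copies of surviving ones. It takes time polynomial in $d$ and an imbalance parameter $\kappa$. This is a sufficient condition for one algorithm. It leaves open on which trees copying can help at all, and whether theirs is the right way to copy.

We answer both questions, up to a polynomial, under one robustness requirement. Some requirement is needed, because the leaves of a tree can spell out directions that only a tailor-made algorithm can read (section 7.2). We ask that a search keep working when a few failures are noticed late. In an *$\epsilon$-delay* of a tree, failed runs may go on looking alive for a while, but at every depth their probability is at most $\epsilon$ times that of the true survivors.

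We define a parameter $\rho$ by a maximum flow problem, and prove the following for every tree and every $0<\epsilon\le1$.

- One algorithm, told nothing about the tree, reaches depth $d$ with probability at least $3/4$ in $O(d^4\rho^2\log^2(2d\rho))$ steps. It does so on the tree and on each of its $\epsilon$-delays.
- On some $\epsilon$-delay of the tree, every algorithm needs $\Omega(\epsilon\rho)$ steps for a constant chance of success, even one designed for that very delay.

So, for fixed $\epsilon$, a family of trees together with its $\epsilon$-delays can be searched in polynomial time if and only if $\rho$ is polynomial in $d$. Whenever this is possible, the same algorithm does it. An analogous pair of bounds holds for sampling a successful run (section 7.1).

The algorithm differs from that of [1] in where it makes its copies. It goes back along a winner's path and branches at the first point from which it can repeat the winner's success. We always have $\rho\le\lceil\kappa d\rceil$. On the other hand, there are trees with $\rho\le2$ on which "go with the winners" needs $2^{\Omega(d)}$ particles.

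The algorithm of [1] is a form of sequential Monte Carlo [4]. Golowich et al. [7] prove guarantees for that method under $\chi^2$ or tail bounds which compare, depth by depth, the law of the survivors with the law of the eventual successes. Related sufficient conditions appear in [11, 13]. When survival is the only available signal, these two laws are exponentially far apart on the trees just mentioned. The earlier lower bounds that we know concern specially built instances, whereas ours starts from an arbitrary tree. Saha [12] showed that adding particles can make "go with the winners" less likely to succeed.

Several ingredients are borrowed. Luby, Sinclair and Zuckerman [9] found a universal strategy for restarts, and we seek one for copying. Judging an instance by its hardest near neighbor is the local minimax idea of statistics [8]. Flows and cuts were applied to random processes on trees by Lyons [10]. Regrowing the end of a path is familiar from [2, 6], and Finkel and O'Gorman [5] split runs a chosen time before a threshold is crossed. Conditional success probabilities are the standard ideal levels in multilevel splitting [3]. What appears to be new is our rule for choosing the branch point, and the duality showing that it cannot be robustly beaten by more than a polynomial.

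## 2 Searching from the winners' ancestors

Let $T$ be a finite rooted tree of depth $d\ge1$. Each non-leaf $v$ has positive probabilities $p(w|v)$, summing to 1, on its children. Write $|v|$ for the depth of $v$ and $V_j$ for the set of vertices at depth $j$. The vertices of $V_d$ are *deep*. The vertices *below* $v$ include $v$ itself.

An algorithm starts with a handle on the root. In one *step* it picks any handle it holds on a non-leaf, receives a handle on an independently chosen random child, and learns whether that child is a leaf. Handles can be reused, and they do not reveal which vertex they point to. The algorithm succeeds when it obtains a handle on a deep vertex. We measure time in steps. The first two algorithms are from [1].

**Algorithm 0.** Take successive steps down the tree until a leaf is met. We call this a *run*.

**Algorithm 1.** Keep $B$ particles at a common depth, beginning at the root. Those at non-leaves are the *winners*. If there are $m\ge1$ winners, make $\lfloor B/m\rfloor$ copies of each, and restore the total to $B$ by giving one more copy to each member of a uniformly random subset of the winners. Let each copy take one step, and repeat. Stop when there are no winners.

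Let $p(v)$ be the chance that a run from the root visits $v$. Let $a(j|v)$ be the chance that a run from $v$ ends at depth at least $j$, and put $a(j)=a(j|\mathrm{root})$. The parameter of [1] is
$$\kappa=\max_{0\le i<j\le d}\ \frac{a(i)}{a(j)^2}\sum_{v\in V_i}p(v)\,a(j|v)^2 .$$

Algorithm 1 commits itself to every random choice a winner has made, including choices whose consequences have not yet appeared. The next algorithm commits itself only to as much as it needs.

**Algorithm A** (parameters $B$ and $M$). A particle at stage $j$ is a downward path from a vertex, its *anchor*, to a vertex of depth $j$, its *tip*. At stage 0 there are $B$ particles, each consisting of the root alone. At stage $j$ do the following.

> The winners are the particles whose tips are non-leaves. If there are none, stop. Otherwise make $B$ copies of the winners as in Algorithm 1.
>
> Each copy independently *scans* its path from the anchor downward. At each vertex $x$ before the tip it makes up to $M$ runs from $x$, each cut off at depth $j+1$. The first run to reach depth $j+1$ ends the scan and becomes the new particle, with anchor $x$.
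>
> If the scan gets to the tip, the copy takes one step from there. That step is the new particle, anchored at the old tip.

With $M=0$ this is Algorithm 1. With $M\ge1$ it takes at most $BMd^3$ steps. The parameters can be removed by trying them all.

**Algorithm U.** For $k=0,1,2,\dots$ and $i=0,\dots,k$, run Algorithm A with $B=2^i$ and $M=2^{k-i}$. Keep the deepest vertex found so far.

We now define $\rho$. Fix a real $r\ge1$. For $1\le j\le d$, call $v$ *$j$-early* if $a(j|x)<1/r$ for every proper ancestor $x$ of $v$. A $j$-early vertex with $a(j|v)\ge1/r$ is a *$j$-gate*. Thus a gate is the point at which reaching depth $j$ stops being rare.

A non-leaf $v$ of depth $j-1$ has $a(j|v)=1$. So every $j$-gate has depth at most $j-1$, and every path from the root to depth $j$ contains exactly one $j$-gate. Define the capacity
$$c_j(v)=\frac{p(v)\,a(j|v)}{a(j-1)} .$$

A *flow* is a nonnegative function $F$ on the deep vertices. Write $F(v)$ for its sum over the deep vertices below $v$, and $|F|$ for its total. Call $F$ *$r$-feasible* if $F(u)\le c_j(u)$ for every $j$ and every $j$-gate $u$. In that case
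$$F(v)\le c_j(v)\quad\text{for every $j$-early }v. \tag{1}$$
Indeed, the deep vertices below $v$ are partitioned among the $j$-gates below $v$, and the capacities of those gates sum to at most $c_j(v)$.

Let $\Phi(r)$ be the largest total of an $r$-feasible flow. If $r'\ge r$, a $j$-gate for $r'$ is $j$-early for $r$. So by (1) an $r$-feasible flow is $r'$-feasible, and $\Phi$ is nondecreasing. The flow $F=p$ shows that $\Phi(r)\ge a(d)>0$. Define
$$\rho=\min\{r\in\{1,2,\dots\}:\ \Phi(r)\ge1/r\}.$$

**Theorem 1** *On every tree and for every $r\ge1$, Algorithm A fails with probability at most*
$$\frac{3d}{B\,\Phi(r)}+Bd\,e^{-M/r}.$$
*Consequently Algorithm U finds a deep vertex within $O(d^4\rho^2\log^2(2d\rho))$ steps with probability at least $3/4$.*

To state the converse we define delays. To *split* a child $w$ of $v$ is to replace the subtree at $w$ by identical copies whose probabilities add up to $p(w|v)$. No algorithm can detect this. An *$\epsilon$-delay* of $T$ is a tree $T'$ obtained by finitely many splittings, followed by hanging finite subtrees from some leaves, such that the hung subtrees stay above depth $d$ and
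$$a'(i)\le(1+\epsilon)\,a(i)\quad\text{for all }i.$$
Primes denote quantities of $T'$. Note that $T$ is an $\epsilon$-delay of itself.

**Theorem 2** *Every tree has, for each $0<\epsilon\le1$, an $\epsilon$-delay $T'$ on which any algorithm taking at most $N$ steps succeeds with probability at most $8N/(\epsilon\rho)$. The algorithm may depend on $T'$.*

**Corollary 3** *Let $0<\epsilon\le1$. Suppose that for each $\epsilon$-delay of $T$ there is an algorithm that succeeds on it within $N$ steps with probability at least $1/2$. Then on $T$, and on each of its $\epsilon$-delays, Algorithm U succeeds with probability at least $3/4$ within*
$$O\big(d^4(N/\epsilon)^2\log^2(2dN/\epsilon)\big)\ \text{steps.}$$

The same analysis shows how far Algorithm 1 itself can be trusted. A *cloning schedule* starts particles at the root. At each depth it replaces every particle at a non-leaf by an independent random number of copies, with a mean depending only on the depth, and lets each copy take a step. This is Algorithm 2 of [1] with arbitrary parameters, which may be tuned to the tree.

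**Theorem 4** *(a) If some cloning schedule succeeds with probability $q>0$ in $N$ expected steps, then Algorithm 1 fails with probability at most $3N/(qB)$.*

*(b) Suppose that every non-leaf of depth at most $d-2$ steps to a leaf with probability at least $\gamma>0$, and that $a(i+1)\ge\beta a(i)$ for all $i<d$, where $\beta>0$. Then Algorithm 1 fails with probability at most $3d\rho^{\,1+\gamma^{-1}\ln(1/\beta)}/B$.*

By (a), Algorithm 1 with a suitable $B$ costs $O(d)$ times the best schedule's cost per success. By (b) and Theorem 2, for constant $\gamma$ and $\beta$ it is optimal up to a polynomial in the same robust sense as Algorithm U. Section 3 shows that this fails on general trees.

All our upper bounds come from one lemma. In it we allow the number of runs made at $x$ during a scan to be any fixed function of $x$ and the stage, possibly unlimited. Let $m_j$ be the number of winners at stage $j$, and let $u_1,\dots,u_B$ be the anchors at that stage. For a flow $F$ put
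$$Z_j=\prod_{i<j}\frac{m_i}{B},\qquad g_j(u)=\frac{F(u)}{p(u)\,a(j|u)},\qquad X_j=\frac{Z_j}{B}\sum_{b=1}^B g_j(u_b).$$
Set $Z_j=X_j=0$ if stage $j$ is not reached. Let $\varphi(x)=x\ln x-x+1$, so that $\varphi\ge0$ and $\varphi(0)=1$.

**Lemma 5** *(a) For $0\le j\le d$ we have $EX_j=|F|$ and $EZ_j=a(j)$.*

*(b) Suppose that $|F|=1$, and that for $1\le j\le d$ every vertex $u$ that can be an anchor at stage $j$ satisfies $F(u)\le\Gamma_j\,c_j(u)$. Then*
$$P(\text{failure})\ \le\ E\varphi(X_d)\ \le\ \frac3B\sum_{j=1}^d\Gamma_j .$$

## 3 Size and depth of subtrees

Aldous and Vazirani proposed their tree as an idealized picture of simulated annealing, with leaves standing for local minima. They observed that success depends on how the size of a subtree is related to its depth. Within that picture, $\rho$ says which relation is needed.

Suppose there is a single deep vertex $z$, and let $r$ be a positive integer. The product $p(u)a(j|u)$ does not increase along the path to $z$. Hence $\rho\le r$ if and only if for every $j$ some ancestor $u$ of $z$ satisfies
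$$a(j|u)\ge\frac1r\qquad\text{and}\qquad p(u)\,a(j|u)\ge\frac{a(j-1)}r . \tag{2}$$
In words, for each level of quality there must be a basin around the optimum which yields that quality fairly often, and which accounts for a fair share of all runs that come close to it. It does not matter how long a run continues after entering the basin.

**Example.** Take the complete binary tree of depth $n$ with uniform probabilities, and label its bottom vertices by bit strings. Below a string that begins with exactly $k$ ones, hang a path of length $k$. Then $d=2n$.

Condition (2) holds with $r=2$. For $j\le n$ take the root, and for $j=n+k$ take the vertex $1^k$. So $\rho\le2$.

However, $\kappa\ge2^n$. There are no leaves above depth $n$, so the particles of Algorithm 1 arrive there independently, and it succeeds with probability at most $B2^{-n}$. A cloning schedule with $N$ expected steps visits $1^n$ at most $N2^{-n}$ times in expectation, so it does no better.

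The construction in the example is general. Any procedure that makes $n$ random choices and then receives a score in $\{0,\dots,s\}$ becomes a tree of depth at most $n+s$, once we hang below each outcome a path as long as its score. So our results also apply when a run gives no feedback until it ends.

**Proposition 6** *(a) $\rho\le\lceil\kappa d\rceil$.*

*(b) If $T'$ is an $\epsilon$-delay of $T$ with $\epsilon\le1$, then $\rho'\le2\rho$.*

*(c) Let $0=\psi(0)<\psi(1)<\dots<\psi(d)$ be integers. Extending every leaf of depth $i$ by a path to depth $\psi(i)$ does not change $\rho$.*

**Proof.** (a) By the max-flow min-cut theorem there is a set $S$ of pairwise incomparable vertices that meets every path to depth $d$, where each $u\in S$ is a $j(u)$-gate and
$$\sum_{u\in S}c_{j(u)}(u)=\Phi(r). \tag{3}$$
Replace each $u$ by the non-leaves below it at depth $j(u)-1$. The resulting set $S^*$ still meets every path to depth $d$ exactly once, and $\sum_{v\in S^*}p(v)/a(|v|)=\Phi(r)$. By Cauchy–Schwarz,
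$$1=\Big(\sum_{v\in S^*}\frac{p(v)a(d|v)}{a(d)}\Big)^2\le\Phi(r)\sum_{i<d}\frac{a(i)}{a(d)^2}\sum_{v\in V_i}p(v)a(d|v)^2\le\Phi(r)\,\kappa d .$$

(b) A splitting preserves feasibility if the flow is divided among the copies in proportion to their probabilities. Hanging subtrees can only increase $a(j|v)$ at an old vertex. So a $j$-gate $v$ of $T'$ that carries flow was $j$-early before the subtrees were hung. By (1), $F(v)\le c_j(v)\le2c'_j(v)$. Hence $\Phi'(2\rho)\ge\Phi(2\rho)/2\ge1/(2\rho)$.

(c) Let $\psi(j-1)<k\le\psi(j)$. A run reaches depth $k$ in the new tree exactly when it reached depth $j$ in the old one. So the new $k$-gates are the old $j$-gates. Their capacities are at least the old ones, with equality when $k=\psi(j-1)+1$. The feasible flows are therefore the same. ∎

## 4 Proof of Lemma 5

Let $\mathcal F_j$ record the particles and copying of all stages before $j$, together with the anchors of stage $j$. It does not record the stage-$j$ paths below those anchors.

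In a sequence of independent runs, the first successful one has the law of a run conditioned on success, whatever its index. So, given $\mathcal F_j$, the stage-$j$ paths are independent, and each is a run from its anchor conditioned to reach depth $j$.

Fix $j<d$ and a particle with anchor $u$. Let $x$ range over the vertices below $u$ with $|x|\le j$ and $a(j+1|x)>0$. Let $\sigma(x)$ be the chance that the scan of a winning path through $x$ makes $x$ the new anchor. The scan works downward, so $\sigma(x)$ does not depend on the part of the path beyond $x$. Along any winning path the numbers $\sigma(x)$ sum to 1. Applying this to the path toward each deep vertex below $u$ gives
$$\sum_x\sigma(x)F(x)=F(u). \tag{4}$$

Define the *value* $f$ of the particle to be $0$ if it loses. If it wins, let $f$ be the sum of $\sigma(x)g_{j+1}(x)$ along its path. This is the mean of $g_{j+1}$ at the new anchor of any one of its copies.

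Given $\mathcal F_j$, the particle passes through $x$ and wins with probability $p(x)a(j+1|x)/\big(p(u)a(j|u)\big)$. So by (4),
$$E(f\mid\mathcal F_j)=\sum_x\frac{\sigma(x)F(x)}{p(u)\,a(j|u)}=g_j(u). \tag{5}$$

We pass from $X_j$ to $X_{j+1}$ by revealing the paths, then the numbers of copies, and then the new anchors. Let $f_b$ be the value of particle $b$ and $n_b$ its number of copies. Put
$$Y=\frac{Z_j}B\sum_bf_b,\qquad Y^*=\frac{Z_{j+1}}B\sum_bn_bf_b .$$
The sequence $X_j,Y,Y^*,X_{j+1}$ is a martingale. The first transition is (5). The second holds because each winner has mean $B/m_j$ copies and $Z_{j+1}=Z_jm_j/B$. The third is the definition of $f_b$. If there are no winners, the last three terms are all zero.

Since $X_0=|F|$, we get $EX_j=|F|$. Now apply this to the tree cut off at depth $k$, with the flow $p$ on $V_k$. There $g_k=1$ and $X_k=Z_k$, so $EZ_k=a(k)$. This proves (a).

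For (b), every possible anchor at stage $j+1$ has $g_{j+1}\le\Gamma_{j+1}/a(j)$. The values $f_b$ obey the same bound. Put
$$t_j=\frac{Z_j\,\Gamma_{j+1}}{B\,a(j)} .$$
A sum of independent terms in $[0,t_j]$ has variance at most $t_j$ times its mean. Since $Z_{j+1}\le Z_j$, the first and third transitions have conditional variances at most $t_jX_j$ and $t_jY^*$.

In the second transition, each winner's $n_b$ is a constant plus the indicator of membership in a random subset of fixed size. These variables have nonpositive covariances, and $\operatorname{var}n_b\le En_b$. So its conditional variance is at most $t_jY$. Adding the three contributions,
$$\operatorname{var}(X_{j+1}\mid\mathcal F_j)\le3t_jX_j .$$

If $X_j=0$ then $X_{j+1}=0$. If $X_j>0$, the martingale property and $\ln y\le y-1$ give
$$E\big(\varphi(X_{j+1})\mid\mathcal F_j\big)-\varphi(X_j)=E\Big(X_{j+1}\ln\frac{X_{j+1}}{X_j}\ \Big|\ \mathcal F_j\Big)\le\frac{\operatorname{var}(X_{j+1}\mid\mathcal F_j)}{X_j}\le3t_j .$$
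By (a), $Et_j=\Gamma_{j+1}/B$. Summing over $j$ and using $\varphi(X_0)=0$ proves the bound on $E\varphi(X_d)$. Finally, failure implies $X_d=0$ and so $\varphi(X_d)=1$. ∎

Only the mean of $Z_j$ was used. Under our hypotheses $Z_j$ need not be a good estimate of $a(j)$.

## 5 Proofs of Theorems 1 and 4

**Proof of Theorem 1.** Consider an *ideal* version of Algorithm A. At stage $j$ it makes unlimited runs from any scanned vertex $x$ with $a(j+1|x)\ge1/r$, and so always ends its scan there.

An ideal scan meets at most one such vertex, and the first $M$ runs from it all fail with probability at most $e^{-M/r}$. There are at most $Bd$ scans. So the two versions can be coupled to agree except with probability at most
$$Bd\,e^{-M/r}. \tag{6}$$

In the ideal version every anchor at stage $j\ge1$ is $j$-early. At stage 1 the anchor is the root. For the inductive step, let $x$ be a proper ancestor of a new anchor. If $x$ lies above the old anchor, then $a(j+1|x)\le a(j|x)<1/r$. Otherwise the scan went past $x$, and again $a(j+1|x)<1/r$.

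Take a maximum $r$-feasible flow and divide it by $\Phi(r)$. By (1), Lemma 5(b) applies to the ideal version with every $\Gamma_j=1/\Phi(r)$. Adding (6) gives the first assertion.

Now take $r=\rho$. Let $B$ be the least power of two that is at least $24d\rho$, and $M$ the least power of two that is at least $\rho\ln(8Bd)$. The failure probability is then at most $1/8+1/8$. Algorithm U tries this pair in the round with $2^k=BM=O(d\rho^2\log(2d\rho))$. By the end of that round it has taken $O(k2^kd^3)$ steps. ∎

**Proof of Theorem 4.** When $M=0$, an anchor $u$ at stage $j$ is a non-leaf of depth $j-1$, and $c_j(u)=p(u)/a(j-1)$.

(a) By induction on depth, a schedule makes $w_ip(v)$ expected visits to $v\in V_i$, where $w_i$ depends only on $i$. Thus $N=\sum_{i=1}^dw_ia(i)$ and $q\le w_da(d)$.

When the schedule succeeds, select one deep vertex that it has reached. Let $F$ be the law of that vertex, conditioned on success. Then $F(v)\le w_ip(v)/q$ for $v\in V_i$. So Lemma 5(b) applies with $\Gamma_1=1$ and $\Gamma_j=w_{j-1}a(j-1)/q$ for $j\ge2$. Since $1\le w_da(d)/q$, these numbers sum to at most $N/q$.

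(b) Let $F$ be $\rho$-feasible with $|F|=1/\rho$. Below each $d$-gate, redistribute $F$ in proportion to $p$. Feasibility is preserved, because on a path to depth $d$ no gate lies beyond the $d$-gate. We now have $F(z)\le p(z)/a(d-1)$ at each deep vertex $z$, and hence $F(v)\le p(v)/a(d-1)$ for all $v$.

Let $\ell=\lfloor\gamma^{-1}\ln\rho\rfloor$, and let $v\in V_i$ with $i<d$. Suppose first that $j=i+\ell+1\le d$. Each proper ancestor $x$ of $v$ has $a(j|x)\le e^{-\gamma(\ell+1)}<1/\rho$. So $v$ is $j$-early, and (1) gives $F(v)\le p(v)/a(i+\ell)$. If instead $i+\ell+1>d$, use $F(v)\le p(v)/a(d-1)$.

In both cases $F(v)\le\beta^{-\ell}p(v)/a(i)$. Apply Lemma 5(b) to the flow $\rho F$ with $\Gamma_j=\rho\beta^{-\ell}$. ∎

## 6 Proof of Theorem 2

A large flow made the algorithm succeed. We now show that a small cut can be hidden from every algorithm.

**Lemma 7** *Let $r\ge1$ and $0<\epsilon\le1$. Let $S$ be a set of pairwise incomparable vertices, each $u\in S$ being a $j(u)$-gate for $r$, and suppose that*
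$$2r\sum_{u\in S}c_{j(u)}(u)\le\epsilon . \tag{7}$$
*Then there is an $\epsilon$-delay on which any algorithm taking at most $N$ steps reaches a copy of a deep vertex below $S$ with probability at most $2N/r$.*

**Proof.** If the root is a $j$-gate, its capacity is at least $a(j)\ge1/r$. So by (7) the root is not in $S$.

For a non-leaf $v$, let $S_{v,j}$ be the set of its children $u\in S$ with $j(u)=j$, and put
$$s_{v,j}=r\sum_{u\in S_{v,j}}p(u|v)\,a(j|u).$$
If $S_{v,j}$ is nonempty, then $v$ is the parent of a $j$-gate. So $a(j|v)<1/r$, and the children of $v$ have depth at most $j-1$. If $k$ is the least $j$ with $S_{v,j}$ nonempty, then $\sum_js_{v,j}\le r\,a(k|v)<1$.

*The construction.* A run starts out *clear*. When a clear run is at $v$, it chooses its child $w$ as usual. It also chooses an independent index $J$, equal to $j$ with probability $s_{v,j}$ and undefined with the remaining probability.

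- If $J=j$, the run enters a *$j$-blackout* at $w$.
- If $J$ is undefined and $w\in S$, it enters a $j(w)$-blackout at $w$.
- Otherwise it stays clear.

A run enters at most one blackout. Recording these choices in the vertices amounts to splitting $T$ from the top down. In each copy of a subtree that belongs to a $j$-blackout, extend every leaf of depth less than $j-1$ by a path to depth $j-1$. Call the result $T'$. No new vertex has depth $d$.

Inside a $j$-blackout, every vertex of depth less than $j-1$ is now a non-leaf. Call a non-leaf of depth $j-1$ in a $j$-blackout an *exit*. Every path through a copy of a vertex of $S$ enters a blackout. So it must pass through an exit in order to reach depth $d$.

*Two estimates.* Let $b_{v,j}$ be the chance that a step from the clear copy of $v$ enters a $j$-blackout. Each $u\in S_{v,j}$ has $r\,a(j|u)\ge1$, and therefore
$$s_{v,j}\ \le\ b_{v,j}\ \le\ s_{v,j}+\sum_{u\in S_{v,j}}p(u|v)\ \le\ 2s_{v,j}. \tag{8}$$
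The chance that this step enters a $j$-blackout and the run then reaches an exit is at most
$$s_{v,j}\,a(j|v)+\sum_{u\in S_{v,j}}p(u|v)\,a(j|u)\ \le\ \frac{2s_{v,j}}r .$$
With the first inequality of (8), this gives
$$P(\text{the run reaches an exit}\mid\text{it enters a $j$-blackout from }v)\le\frac2r . \tag{9}$$

*The tree $T'$ is an $\epsilon$-delay.* A run can visit a new vertex of depth $i$ only in a $j$-blackout with $j>i$. By (8) and (7),
$$a'(i)-a(i)\le\sum_{j>i}\sum_v2p(v)s_{v,j}=2r\sum_{u\in S:\ j(u)>i}c_{j(u)}(u)\,a(j(u)-1)\le\epsilon\,a(i).$$

*Exits are hard to find.* We help the algorithm by telling it the identity of every clear vertex it reaches, and the index $j$ of every blackout it enters.

Consider a modified experiment in which exits are falsely reported to be leaves. It agrees with the true experiment until a handle on an exit is first produced. So it suffices to bound the chance of that event in the modified experiment.

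There, the answer to a step inside a blackout depends only on its depth and on $j$. We may therefore let the algorithm finish, and only afterward choose the actual vertices behind its blackout handles, parents before children. The first vertex in each blackout is drawn conditionally on the revealed index.

Fix a handle at depth $j-1$ in a $j$-blackout entered from $v$. The vertices on its chain of parent handles are distributed as a run from $v$ conditioned to enter a $j$-blackout at its first step. By (9), the handle points to an exit with probability at most $2/r$. There are at most $N$ such handles, and a union bound finishes the proof. ∎

**Proof of Theorem 2.** The assertion is trivial if $\epsilon\rho\le8$. Otherwise put $r=\epsilon(\rho-1)/2$, so that $2<\epsilon\rho/4\le r\le\rho-1$. By the definition of $\rho$,
$$\Phi(r)\le\Phi(\rho-1)<\frac1{\rho-1}=\frac\epsilon{2r}.$$
So the minimum cut (3) satisfies (7). Every deep vertex lies below it, and Lemma 7 bounds the success probability by $2N/r\le8N/(\epsilon\rho)$. ∎

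**Proof of Corollary 3.** Theorem 2 gives $\rho\le16N/\epsilon$. By Proposition 6(b), every $\epsilon$-delay has $\rho'\le32N/\epsilon$. Now apply Theorem 1. ∎

## 7 Miscellaneous remarks

### 7.1 Sampling and approximate counting

In rare-event simulation one wants a typical successful run and an estimate of $a(d)$. Let $\mu=p/a(d)$ be the law of the deep vertex reached by a successful run. For $0<\delta\le1/2$, let $\rho_\delta$ be the least positive integer $r$ for which there is a flow $F\le\mu$ with $|F|\ge1-\delta$ such that $F/r$ is $r$-feasible. Taking $F=\mu$ shows that $\rho_\delta\le\lceil1/a(d)\rceil$.

**Theorem 8** *(a) Run Algorithm A with $B\ge12d\rho_\delta/\delta^2$ and $M\ge\rho_\delta\ln(Bd/\delta)$. Output the tip of a uniformly chosen stage-$d$ particle, or report failure if there is none. The output is within total variation distance $3\delta$ of $\mu$, and $E|Z_d/a(d)-1|\le6\delta$.*

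*(b) For each $0<\epsilon\le1$ there is an $\epsilon$-delay on which the output of any algorithm taking at most $N$ steps, read as a vertex of $T$, has distance at least $\delta-8N/(\epsilon\rho_\delta)$ from $\mu$.*

**Proof.** (a) Let $F$ be as in the definition, and put $W=Z_d/a(d)$. Use the ideal algorithm of section 5 with $r=\rho_\delta$, and form $X_d$ from $F/|F|$. Lemma 5(b) applies with $\Gamma_j=2\rho_\delta$. Since $\varphi(x)\ge(1-x)_+^2/2$,
$$E(1-X_d)_+\le\sqrt{12d\rho_\delta/B}\le\delta .$$
Since $F\le\mu$, we have $W\ge|F|X_d$, and so $E(1-W)_+\le2\delta$. By (6), the real algorithm has $E(1-W)_+\le3\delta$. It also has $EW=1$ by Lemma 5(a). Hence $E(W-1)_+\le3\delta$ and $E|W-1|\le6\delta$.

Now form $X_d$ from the unit flow on a single deep vertex $z$. Given $\mathcal F_d$, the chance of outputting $z$, multiplied by $Z_d$, is $p(z)X_d$. Lemma 5(a) therefore gives $E(W\,1\{\text{output}=z\})=\mu(z)$. So for any set $D$ of deep vertices,
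$$\mu(D)-P(\text{output}\in D)\le E(W-1)_+\le3\delta .$$

(b) We may assume $\epsilon\rho_\delta>8$. Put $r_0=\rho_\delta-1$ and $r=\epsilon r_0/2$. Give each $j$-gate for $r$ the capacity $r_0c_j$, and each deep vertex $z$ the capacity $\mu(z)$. An $r$-feasible flow is $r_0$-feasible, so by the minimality of $\rho_\delta$ the maximum flow in this network is less than $1-\delta$.

Let $S$ be the set of gates in a minimum cut, and $D$ the set of deep vertices below $S$. Then
$$r_0\sum_{u\in S}c_{j(u)}(u)+1-\mu(D)<1-\delta .$$
Thus $\mu(D)>\delta$, and (7) holds. On the delay of Lemma 7, the output lies in $D$ with probability at most $2N/r\le8N/(\epsilon\rho_\delta)$. ∎

### 7.2 Why delays are needed

Theorem 2 concerns a delay of the given tree. The tree itself may be much easier for an algorithm that knows it, and no single algorithm can compete with all such algorithms.

To see this, build a tree from $n$ blocks of two steps each. The first step of a block chooses a fair bit. After bit 0, the second step always leads to the next block. After bit 1, it leads with equal probability to the next block or to a leaf. In the tree $T_x$, the path that completes all $n$ blocks with bits $x\in\{0,1\}^n$ continues for one more step, and all other paths end.

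An algorithm that knows $x$ can read a bit reliably by repeating the second step $O(\log n)$ times. So it searches $T_x$ in $O(n\log n)$ steps with constant success probability. An algorithm that does not know $x$ sees the same thing on all these trees until it completes the right string. For uniformly random $x$, it succeeds in $N$ steps with probability at most $N2^{-n}$.

### 7.3 The square

The factor $\rho^2$ in Theorem 1 cannot be lowered as a function of $\rho$. Let the root have $n\ge2$ equally likely children. Let each of them step to a non-leaf with probability $1/n$, and to a leaf otherwise. Give each of these $n$ non-leaves a single child, and let just one of those children have a child. Then $d=4$, and (2) shows that $\rho\le n$.

Until the algorithm finds the non-leaf at depth 3, it receives the same answers as it would if that vertex were a leaf. In that modified experiment, the answers are independent of which children of the root it holds. Each step from depth 1 gets through with probability $1/n$, and was taken from the right child with probability $1/n$. So $N$ steps succeed with probability at most $N/n^2$.

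We do not know whether the exponent 2 in Corollary 3 can be lowered by using a finer parameter, and we have not tried to optimize the power of $d$.
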